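# Additive Features Are Optimal among All Zero-Rate Distributed Inference Protocols

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed inference, $K$ nodes observe different components of $n$ i.i.d. samples. Xu and Huang found the best error exponent when every node reports the empirical mean of a feature, assuming only that the two hypotheses have the same support. This paper proves that their one-dimensional features are optimal among all protocols that exchange $o(n)$ bits. The result holds for every $K$ and every common support, with unlimited interaction and shared entanglement. The proof shows that a perturbation invisible in the marginals can be given a small complex amplitude without making any $K$-party correlation exceed one, at any sample size. This rests on a new theorem about simultaneous cancellation in free groups. We also show that maximal correlation features attain the smallest limiting error probability for local alternatives among all $o(\sqrt n)$-bit protocols. Finally, we extend the converse to $M$ hypotheses.**

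## I. Introduction

Many distributed learning systems follow one design: each node averages a feature over its data, and a central machine applies a linear classifier to the averages. Xu and Huang [1] determined the best features for this design and related them to the features learned by maximal correlation regression [2], [3]. To call these algorithms information theoretically optimal, one must also show that no other design with little communication does better. We therefore compare two setups.

**Feature setup:** Node $k$ observes the $k$-th components of $n$ i.i.d. samples and reports the empirical mean of a function $f_k$. The central machine thresholds the sum of the reports.

**Protocol setup:** The nodes and the central machine exchange $o(n)$ bits in any number of rounds. Messages are arbitrary, and the parties may share randomness or entanglement.

For classical protocols and strictly positive distributions, the blowing-up lemma shows that the two setups have the same error exponent. The framework of [1] assumes much less, namely that the hypotheses have the same support.

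Zeros give the nodes additional computing power. For example, let $p$ be an odd prime, let $U$ be uniform modulo $p$, let $V$ be an independent bit of unknown bias, and give $U$, $U+V$, $U+2V$ to three nodes. No marginal depends on the bias. Yet the nodes can evaluate any quadratic polynomial modulo $p$ in all $n$ hidden bits by sending one symbol each. A converse for general supports must account for every such computation, on every finite secret sharing scheme.

The contributions are as follows. First, we prove that the two setups have the same exponent for every $K$ and every common support. More precisely, communication at rate $R$ improves the exponent of [1] by $O(R\log(1/R))$ as $R\to0$. Second, for hypotheses at distance of order $n^{-1/2}$, we show that maximal correlation features attain the smallest limiting error probability among all $o(\sqrt n)$-bit protocols. Both results follow from a correlation inequality for complex measures that loses nothing under tensor powers. Its main ingredient is Theorem 3: up to a multiple, every integer relation among the marginals can be ordered so that it cancels in a free group at all nodes simultaneously.

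**Related Works:** Testing under communication constraints goes back to [4], [5]. Zero-rate exponents were obtained in [5]–[8], with extensions to several nodes [9], interaction [10] and quantum sources [11]. The general converses in this line impose positivity or product-support conditions; see [12, footnote 7] on their sensitivity to zeros. Tests based on one-dimensional features appear in [12] for two nodes and in [1] for $K$ nodes. Sharp bounds for the interactive estimation of two-party binary and Gaussian correlations are in [13].

Our method draws on XOR games. Words that cancel for all players were used in [14] to characterize perfect commuting-operator strategies. Their existence was related to linear equations for symmetric games in [14] and for three players in [15], while a six-player example in [14] shows that this relation fails in general. Braverman and Minzer [16] turn such a word into a sequence of Cauchy–Schwarz steps, and Zhao, Wang and Huang [17] extend those steps to entangled players. We use both ideas. What we add is the existence of the words up to a multiple, for all $K$, and a lossless form of the Cauchy–Schwarz argument.

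## II. Problem Formulation and Preliminaries

### A. Distributed Hypothesis Testing

Let $P^{(0)},P^{(1)}$ be distributions with the same support $\mathcal S\subseteq\mathcal X_1\times\cdots\times\mathcal X_K$, where the alphabets are finite. Write $x_k(z)$ for the $k$-th component of $z\in\mathcal S$. Under $\mathsf H=i$, the samples $z^n=(z_1,\ldots,z_n)$ are i.i.d. from $P^{(i)}$, and node $k$ observes their $k$-th components.

In a *$B$-bit protocol*, the nodes and the central machine share an arbitrary finite-dimensional quantum state, independent of the data. They write at most $B$ bits on a public board, the last being the decision. The bits already written determine the speaker, whose measurement may depend on those bits and on its own observations. This includes classical randomized protocols and, by teleportation, quantum messages. The error probabilities under $\mathsf H=0$ and $\mathsf H=1$ are denoted by $\alpha$ and $\beta$.

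**Definition 1:** A *product function* is a matrix-valued function $u(z^n)=u_1(z^n)\otimes\cdots\otimes u_K(z^n)$, where $u_k$ has operator norm at most one and depends only on the observations of node $k$. A *product test* is a function $\pi=\langle\xi,u\,\xi\rangle$, where $\xi$ is a unit vector and all $u_k$ are positive semidefinite.

The probability $\pi_m(z^n)$ of a transcript $m$ is a product test. To see this, multiply each party's measurement operators along the transcript, and absorb the factor of the central machine into $u_1$. There are at most $2^B$ transcripts.

### B. Additive Features

Let $\mathcal F$ be the space of functions $h(z)=\sum_k f_k(x_k(z))$ on $\mathcal S$. A vector $g\in\mathbb R^{\mathcal S}$ is *hidden* if all its $K$ marginals vanish, that is, if it is orthogonal to $\mathcal F$.

We recall the optimal tests of [1], [12] in variational form. For $0<s<1$, consider the exponential loss

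$$\mathcal L_s(h)\triangleq(1-s)\log\mathbb E_{P^{(0)}}[e^{sh}]+s\log\mathbb E_{P^{(1)}}[e^{-(1-s)h}].\tag{1}$$

Modulo constants, it is strictly convex and coercive on $\mathcal F$. Hence it has a minimizer $h_s$ that is unique modulo constants and continuous in $s$. Stationarity says that

$$Q^{(0)}\propto P^{(0)}e^{sh_s},\qquad Q^{(1)}\propto P^{(1)}e^{-(1-s)h_s}$$

have the same marginals. Normalize $h_s$ to have mean zero under both, and put $E_i(s)\triangleq D(Q^{(i)}\|P^{(i)})$. Then

$$P^{(0)}=Q^{(0)}e^{-E_0(s)-sh_s},\qquad P^{(1)}=Q^{(1)}e^{-E_1(s)+(1-s)h_s}.\tag{2}$$

The test that decides $1$ when $\sum_jh_s(z_j)>0$ uses one real feature per node and $O(\log n)$ bits. By (2), it achieves

$$\alpha\le e^{-nE_0(s)},\qquad\beta\le e^{-nE_1(s)}.\tag{3}$$

There is an $s^*$ with $E_0(s^*)=E_1(s^*)\triangleq E^*$. Indeed, if the hypotheses have equal marginals, both exponents are zero. Otherwise $E_0+E_1$ is bounded away from zero by Pinsker's inequality. The variational formula for divergence gives

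$$(1-s)E_0+sE_1=-\mathcal L_s(h_s)\le sD(P^{(0)}\|P^{(1)}).$$

Thus $E_0\to0$ as $s\to0$, and similarly $E_1\to0$ as $s\to1$, so the two curves cross.

**Notations:** For a complex measure $\mu$ on a finite set, $\mu(u)\triangleq\sum_z\mu(z)u(z)$, $\mu^n$ is the $n$-fold product, and $\phi_*\mu$ is the image under a map $\phi$. We write $[L]=\{1,\ldots,L\}$ and $\mathrm i=\sqrt{-1}$. A bar denotes entrywise conjugation. Constants $C$ may change from line to line, but never depend on $n$ or on the protocol.

## III. Distributed Hypothesis Testing

### A. Optimal Exponent over All Protocols

**Theorem 1:** For every $s\in(0,1)$ there is a constant $C$ such that every $B$-bit protocol satisfies

$$e^{nE_0(s)}\alpha+e^{nE_1(s)}\beta\ \ge\ \exp\!\big(-Cb\log(e+n/b)\big),\qquad b\triangleq B+\log(n+1).\tag{4}$$

In particular, for fixed positive priors, the optimal Bayes error exponent over all $o(n)$-bit protocols is $E^*$, and one-dimensional features attain it. Protocols with $Rn$ bits have exponent at most $E^*+CR\log(e+1/R)$.

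The proof uses the following comparison, which is established in Section III-B.

**Theorem 2:** Let $P,Q$ be distributions with support $\mathcal S$ and equal marginals. There is a constant $C$ such that, for all $n$, all $\ell>0$ and every product test $\pi$,

$$P^n(\pi)\ge e^{-\ell}\quad\Longrightarrow\quad Q^n(\pi)\ge\exp\!\big(-C\ell\log(e+n/\ell)\big).$$

*Proof of Theorem 1:* Choose an $n$-type on $\mathcal S$ whose entries are within $1/n$ of those of $Q^{(0)}$. Let $\mathcal T$ be the set of sequences with the same $K$ marginal types. Then $(Q^{(0)})^n(\mathcal T)\ge(n+1)^{-C}$. Since $h_s$ is additive and has mean zero, $|\sum_jh_s(z_j)|\le C$ on $\mathcal T$.

Some transcript $m$ satisfies $(Q^{(0)})^n(\pi_m\mathbb 1_{\mathcal T})\ge e^{-Cb}$. The function $\pi_m\mathbb 1_{\mathcal T}$ is a product test, so Theorem 2 and (2) give

$$(P^{(i)})^n(\pi_m)\ge\exp\!\big(-nE_i(s)-Cb\log(e+n/b)\big),\qquad i=0,1.$$

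The decision in $m$ is wrong under one of the hypotheses, which proves (4). Taking $s=s^*$ and using (3) gives the remaining assertions. ∎

**Remark 1:** The argument also gives a strong converse in Stein's regime. Let $Q$ minimize $D(Q\|P^{(1)})$ subject to having the marginals of $P^{(0)}$. Then $Q$ has support $\mathcal S$ and $\log(Q/P^{(1)})\in\mathcal F$ [18, Sec. 3]. Let $\mathcal T$ require every marginal type to be within $n^{-1/3}$ of the corresponding marginal of $P^{(0)}$. If $\alpha\le\epsilon<1$ and $B=o(n)$, some transcript deciding $0$ has $(P^{(0)})^n(\pi_m\mathbb 1_{\mathcal T})\ge e^{-o(n)}$. Theorem 2 then yields $\beta\ge e^{-nD(Q\|P^{(1)})-o(n)}$.

Theorem 1 also identifies the empirical means that can be computed cheaply.

**Corollary 1:** Let $\tau:\mathcal S\to\mathbb R$. Computing $\sum_j\tau(z_j)$ without error on $\mathcal S^n$ takes $O(\log n)$ bits if $\tau\in\mathcal F$, and $\Omega(n)$ bits otherwise.

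*Proof:* In the first case, the marginal types determine the sum. In the second, some hidden $g$ has $g(\tau)\ne0$. Test the uniform distribution $U$ on $\mathcal S$ against $U+\epsilon g$ for a small fixed $\epsilon$. Here $E_0=E_1=0$, whereas the sum gives exponentially small errors. Hence (4) forces $B=\Omega(n)$. ∎

**Remark 2:** For distinct hypotheses with equal marginals, forwarding raw samples gives error $e^{-\Omega(B)}$ for $B\le n$. So the dependence on $R$ in Theorem 1 is tight up to the logarithm, which we do not remove. The support assumption cannot simply be dropped: uniform even parity and uniform odd parity have equal marginals, and one sample distinguishes them.

### B. Complex Perturbations

It is convenient to allow other observation structures. A *system* is a set with one equivalence relation $\sim_k$ for each node, and node $k$ observes the $\sim_k$-class of each sample. On $\mathcal S$, $z\sim_kz'$ means $x_k(z)=x_k(z')$. All systems in this section are finite, and product functions are defined as before.

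**Definition 2:** A complex measure $\mu$ of total mass one is *contractive* if $\|\mu^n(u)\|\le1$ for all $n$ and all product functions $u$. A real vector $g$ with sum zero is *tame* if $\rho+\mathrm i\delta g$ is contractive for some real $\rho$ and some $\delta>0$.

A map $\phi$ between systems is a *reduction* if, for every node $k'$ of the target, there is a node $k$ of the source such that $z\sim_kz'$ implies $\phi(z)\sim_{k'}\phi(z')$.

**Lemma 1:**

1. If $g$ is tame and $\kappa>0$, there is an $\eta>0$ such that $P+wg$ is contractive for every distribution $P$ with entries at least $\kappa$ and every complex $w$ with $|w|\le\eta$.
2. Tame vectors form a real vector space.
3. If $\phi$ is a reduction and $g$ is tame, then $\phi_*g$ is tame.

*Proof:* Let $\mu=\rho+\mathrm i\delta g$ be contractive. For small $w=x+\mathrm iy$ with $y\ge0$, put $\theta=y/\delta$. Then $P+wg=\theta\mu+\nu$, where $\nu=P+xg-\theta\rho$ is nonnegative with mass $1-\theta$. Expand the $n$-th power and condition on the coordinates carrying $\nu$. Fixing coordinates leaves a product function, so $P+wg$ is contractive. Conjugation handles $y<0$. This proves 1) and closure under scalar multiples.

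Next, let $g_1,g_2$ be tame, let $U$ be uniform, and let $\eta$ be small. On the closed first quadrant of the $\zeta$-plane, define

$$w_1=\frac{\zeta-1}{\zeta+1},\qquad w_2=\frac{\mathrm i-\zeta}{\mathrm i+\zeta}.$$

Both have modulus at most one, and on each boundary ray one of them is real. By 1) and conditioning, the bounded holomorphic function

$$\big[(U+\eta w_1g_1)^{n_1}\otimes(U+\eta w_2g_2)^{n_2}\big](u)$$

has norm at most one on the boundary, and hence throughout the quadrant. At $\zeta=e^{\mathrm i\pi/4}$ we have $w_1=w_2=\mathrm i\tan(\pi/8)$. Averaging over assignments of the two measures to the coordinates shows that $U+\frac{\mathrm i\eta}2\tan(\pi/8)(g_1+g_2)$ is contractive. This proves 2).

Finally, a reduction pulls product functions back to product functions, after grouping the factors assigned to the same node. This proves 3). ∎

The next result is proved in the Appendix.

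**Theorem 3:** Let $g\in\mathbb Z^{\mathcal S}$ be hidden. There are an integer $r\ge1$, points $z_1,\ldots,z_L\in\mathcal S$ and signs $c_1,\ldots,c_L$ such that $\sum_jc_j\delta_{z_j}=rg$ and, for every $k$,

$$x_k(z_1)^{c_1}x_k(z_2)^{c_2}\cdots x_k(z_L)^{c_L}=1\quad\text{in the free group on }\mathcal X_k.\tag{5}$$

**Theorem 4:** Every hidden vector is tame.

*Proof:* Hidden vectors have an integer basis, so by Lemma 1 it suffices to treat a nonzero $g$ as in Theorem 3. Call a perfect matching of $[L]$ *admissible* if it is noncrossing and each pair has opposite signs in $c$. Cancelling the word (5) gives an admissible matching on whose pairs $x_k(z_j)$ is constant.

Following [16], encode the admissible matchings as bracket strings and order them lexicographically, with a closing bracket smaller than an opening one. List them as $\mathsf M_1<\mathsf M_2<\cdots$. Let $\mathsf L_t$ be the system on $[L]$ with $t$ nodes, where node $k$ observes the pair of $\mathsf M_k$. For the largest $t$, the map $j\mapsto z_j$ is a reduction to $\mathcal S$. It is therefore enough to show, by induction on $t$, that $c$ is tame for $\mathsf L_t$. For $t=0$ there are no nodes, and every measure of mass one is contractive.

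For $t\ge1$, let $a(j)$ be the left endpoint of the $\mathsf M_t$-pair containing $j$. Then $a_*c=0$.

We claim that $a$ is a reduction from $\mathsf L_{t-1}$ to itself. Fix $k<t$, and let $j$ be the first position at which the strings of $\mathsf M_k$ and $\mathsf M_t$ differ. There $\mathsf M_k$ closes a pair $\{l,j\}$. In $\mathsf M_t$, the positions $l$ and $j$ open pairs $\{l,l'\}$ and $\{j,j'\}$, the second directly nested in the first. Replacing these two pairs by $\{l,j\}$ and $\{j',l'\}$ gives an admissible matching smaller than $\mathsf M_t$. The map $a$ sends both new pairs to $\{l,j\}$, and each other pair to a point. This proves the claim.

Let $\mathcal D=\{(j,j'):a(j)=a(j')\}$. Give it $2(t-1)$ nodes, namely those of $\mathsf L_{t-1}$ on each coordinate. By induction and Lemma 1,

$$d\triangleq(\mathrm{id},a)_*c-(a,\mathrm{id})_*c$$

is tame for $\mathcal D$. As a matrix, $d$ is antisymmetric and has row sums $c_j$.

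Let $\rho$ be the distribution on $\mathcal D$ whose blocks all equal $\frac1{3L}\begin{pmatrix}2&1\\1&2\end{pmatrix}$. For small $y>0$, the matrix $\Omega=\rho+\mathrm iyd$ is Hermitian positive definite, and it is contractive as a measure on $\mathcal D$. Its row sums are $\mu(j)=1/L+\mathrm iyc_j$. We show that $\mu$ is contractive for $\mathsf L_t$.

Write a product function as $u=v\otimes u_t$, where $v$ collects the first $t-1$ factors. Factor $\Omega^n(z,z')=\sum_e\xi_e(z)\overline{\xi_e(z')}$ for $z,z'\in[L]^n$, and put

$$A_e=\sum_z\xi_e(z)v(z),\qquad A'_e=\sum_z\xi_e(z)\overline{u_t(z)}.$$

Since $u_t(z)=u_t(z')$ on the support of $\Omega^n$, we have $\mu^n(u)=\sum_eA_e\otimes\overline{A'_e}$. Haagerup's Cauchy–Schwarz inequality [19, Lemma 2.4] states that

$$\Big\|\sum_eA_e\otimes\overline{A'_e}\Big\|^2\le\Big\|\sum_eA_e\otimes\overline{A_e}\Big\|\,\Big\|\sum_eA'_e\otimes\overline{A'_e}\Big\|.$$

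The first factor is $\|\Omega^n(v\otimes\bar v)\|$, which is at most one because $\Omega$ is contractive. The second sum is a convex combination of the contractions $\overline{u_t}\otimes u_t$, because $u_t$ is constant on blocks and the block masses are positive with sum one. Hence $\|\mu^n(u)\|\le1$. ∎

*Proof of Theorem 2:* Put $g=P-Q$ and $\varphi(w)=(Q+wg)^n(\pi)$. By Theorem 4 and Lemma 1, $|\varphi|\le1$ on the complex $\eta$-neighborhood of $[0,1]$, where $\eta$ depends only on $P$ and $Q$. Since $0\le\pi\le1$, the Cauchy–Schwarz inequality also gives

$$|\varphi(w)|^2\le\varphi(0)\big(1+|w|^2\chi^2(P\|Q)\big)^n.\tag{6}$$

Let $\sigma$ map the unit disc conformally onto this neighborhood, with $\sigma(0)=0$, and let $\zeta_1=\sigma^{-1}(1)$. By the Schwarz lemma, $|\sigma(\zeta)|\le C|\zeta|$. Put $r=|\zeta_1|\sqrt{\ell/(n+\ell)}$, and let $m_r$ be the maximum of $|\varphi\circ\sigma|$ on $|\zeta|=r$. Hadamard's three-circle theorem and (6) give, respectively,

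$$-\ell\le\log\varphi(1)\le\frac{\log|\zeta_1|}{\log r}\log m_r,\qquad\log m_r\le\tfrac12\log\varphi(0)+C\ell.$$

Combining them yields $\log\varphi(0)\ge-C\ell\log(e+n/\ell)$. ∎

## IV. Distributed Classification

Suppose that $P^{(y)}$ is the distribution of the data given a binary label $Y=y$, and that $n$ samples share one label. Theorem 1 shows that minimizing the population loss (1) at $s=s^*$ over additive features gives the best exponent of any zero-rate protocol, without a local assumption. For nearby classes we obtain the limiting error probability itself. We begin with a bound that does not depend on $n$.

**Proposition 1:** Let $g$ be hidden and $\kappa>0$. Suppose that $P$ and $P+\epsilon g$ are distributions with entries at least $\kappa$ on $\mathcal S$. Then the probabilities that a $B$-bit protocol decides $1$ under these two distributions differ by at most $CB|\epsilon|$, where $C$ depends only on $\mathcal S$, $g$ and $\kappa$.

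*Proof:* Fix $P'$ on the segment joining the two distributions. Let $\varphi(w)=\sum_m(P'+wg)^n(\pi_m)$, summed over the transcripts that decide $1$. By Theorem 4 and Lemma 1, there is an $\eta=\eta(g,\kappa)$ such that $|\varphi|\le2^B$ on $|w|\le\eta$, and $|\varphi|\le1$ on the real diameter of this disc. The two-constants theorem on each half-disc gives $|\varphi(w)|\le2^{CB|w|}$ for $|w|\le\eta/2$. Cauchy's estimate on $|w|=\eta/(2B)$ then gives $|\varphi'(0)|\le CB$. Integrating along the segment proves the claim. ∎

Fix a distribution $P$ with support $\mathcal S$ and zero-mean functions $\psi_0,\psi_1\in L^2(P)$. Let $h$ be the orthogonal projection of $\psi_1-\psi_0$ onto $\mathcal F$, and consider the classes

$$P^{(y)}=P\,(1+\psi_y/\sqrt n),\qquad y=0,1.$$

When $P$ is the mixture of the classes, the components of $h$ are optimal features for maximal correlation regression [1, Proposition 2].

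**Theorem 5:** Every sequence of protocols with $B=o(\sqrt n)$ satisfies

$$\liminf_{n\to\infty}(\alpha+\beta)\ge2\Phi(-\|h\|/2),$$

where $\Phi$ is the standard normal distribution function. Thresholding the empirical mean of $h$ attains this limit.

*Proof:* Assume $h\ne0$, and let $h_y$ be the projection of $\psi_y$ onto $\mathcal F$. Under class $y$, the statistic $n^{-1/2}\sum_jh(z_j)$ is asymptotically normal with mean $\langle h,h_y\rangle$ and variance $\|h\|^2$. The two means differ by $\|h\|^2$, so the midpoint threshold attains the stated limit.

For the converse, $P(\psi_y-h_y)$ is hidden. By Proposition 1, replacing each $\psi_y$ by $h_y$ changes the errors by $O(B/\sqrt n)=o(1)$. After this replacement, the log-likelihood ratio of all the data is

$$n^{-1/2}\sum_jh(z_j)-\tfrac12\big(\|h_1\|^2-\|h_0\|^2\big)+o(1)$$

in probability under either class. The Neyman–Pearson lemma now gives the bound. If $h=0$, the two classes coincide after the replacement, and the limit is $1$. ∎

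## V. Generalization to M-ary Settings

Let $P^{(0)},\ldots,P^{(M-1)}$ have a common support and fixed positive priors. Let $E^*_{ij}$ be the exponent of Section II-B for the pair $(i,j)$.

**Proposition 2:** The optimal Bayes error exponent over all $o(n)$-bit protocols is $\min_{i\ne j}E^*_{ij}$. It is attained with at most $\binom M2$ real features per node.

*Proof:* An $M$-ary protocol gives a binary protocol for each pair, so Theorem 1 gives the upper bound. For achievability, run the test (3) with $s=s^*$ for every pair, and choose a hypothesis that wins all its comparisons, if there is one. An error requires the true hypothesis to lose a comparison, and the union bound completes the proof. ∎

## Appendix: Proof of Theorem 3

We measure the failure of simultaneous cancellation by certain homotopy groups. We first show that their ranks grow polynomially with the size of the system, and then deduce that they cannot obstruct cancellation over $\mathbb Q$.

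The array construction below is a form of Loday's multiple nerve [20]. Intersections of normal subgroups were related to homotopy groups in [21], and evaluation of functors on spheres is due to Dold and Puppe [22].

### A. Arrays in Free Groups

We use simplicial homotopy theory as in [23]. Multisimplicial objects are identified with their diagonals, and homology is rational. For a pointed set $T$, let $F[T]$ be the free group on $T$ with the base point set equal to $1$. A subscript $+$ on a set adjoins a base point. We need three standard facts.

- **(F1)** A bisimplicial group $G$ has a first-quadrant spectral sequence $\pi_p\pi_qG\Rightarrow\pi_{p+q}G$ [24].
- **(F2)** For a pointed simplicial set $V$, the classifying space $\mathrm BF[V]$ is equivalent to $\Sigma V$ [23, Ch. V]. If $V$ is a wed of $m$-spheres with $m\ge2$, the map $\pi_qF[V]\otimes\mathbb Q\to\tilde H_q(V)$ is an isomorphism for $0<q<2m$ [25].
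- **(F3)** For a connected simplicial group $G$, $H_*(G)$ has the graded dimensions of the free graded-commutative algebra on $\pi_*G\otimes\mathbb Q$ [25].

Consider the total dimensions of $\pi_{\le q}G\otimes\mathbb Q$, $H_{\le q}(G)$ and $H_{\le q+1}(\mathrm BG)$. By (F3) and the Serre spectral sequence of $G\to *\to\mathrm BG$, each is bounded by a polynomial in either of the others, depending only on $q$.

Systems may now be infinite. Their *components* are the classes of the equivalence relation generated by all the $\sim_k$. A *$J$-group* is a group with normal subgroups $N_k$, $k\in J$, viewed as a system through congruence modulo $N_k$. Morphisms of $J$-groups preserve each $N_k$. For a pointed system $T$, we equip $F[T]$ with

$$N_k=\ker\big(F[T]\to F[T/\!\sim_k]\big).$$

Wedges of systems then correspond to free products, which are coproducts of $J$-groups.

For a set $J$ of nodes and $\mathbf p\in\mathbb N^J$, let $(\square_JT)_{\mathbf p}$ consist of the arrays in $T$, indexed by $\prod_{k\in J}\{0,\ldots,p_k\}$, whose entries along each line in direction $k$ are $\sim_k$-equivalent. This is a multisimplicial set, and the remaining relations act on it entrywise.

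For a group $G$ and $k\notin J$, $\square_{J\cup k}G$ is the Čech nerve of the quotient map $\square_JG\to\square_JG/\square_JN_k$. It is therefore equivalent to that quotient, which gives a natural fibration sequence

$$\square_JN_k\longrightarrow\square_JG\longrightarrow\square_{J\cup k}G.\tag{7}$$

We have $\pi_0\square_JG=G/N^+$, where $N^+=\prod_{k\in J}N_k$, and the identity component is $\square_JN^+$. Moreover,

$$\pi_q\square_JG=0\qquad\text{for }q\ge\max(1,|J|-1).\tag{8}$$

For $|J|\le1$ this is clear. For $J=\{1,2\}$ it follows from (7), because $N_2/(N_1\cap N_2)\to G/N_1$ is injective. Larger $J$ follow from (7) by induction.

For $G=F[T]$, the subgroup $N^+$ has an explicit form. Let $V$ be the pointed set of components $T_v$, and put $\Gamma=F[V]=G/N^+$. Choose $t_v\in T_v$, taking the base point in its own component, and embed $\Gamma$ in $G$ by $v\mapsto t_v$. The subgroup $X_v=\langle tt'^{-1}:t,t'\in T_v\rangle$ is isomorphic to $F[T_v]$, and $G$ is the free product of $\Gamma$ and the $X_v$. Hence

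$$N^+=\mathop{\ast}_{(\gamma,v)\in\Gamma\times V}\gamma X_v\gamma^{-1}.\tag{9}$$

The same formula holds for each $T/\!\sim_k$, so (9) is a decomposition of $J$-groups. In particular, $N^+$ is the free group of a connected system.

### B. A Polynomial Bound

**Lemma 2:** For fixed $K$ and $q\ge1$, the dimension of $\pi_q\square_{[K]}F[T]\otimes\mathbb Q$ is bounded by a polynomial in $|T|$, uniformly over finite connected pointed systems $T$ with $K$ nodes.

Before the proof, we record a consequence that is also used in the induction. For a vector space valued functor $\Theta$, the *cross-effect* $\mathrm{cr}_d\Theta(X_1,\ldots,X_d)$ is the subspace of $\Theta(X_1*\cdots*X_d)$ annihilated by each of the $d$ maps that kill one factor. These maps are commuting idempotents. Thus $\Theta$ of a free product is the direct sum of the cross-effects of its finite subfamilies. This includes infinite free products, since all our functors commute with directed unions of subproducts. We say that $\Theta$ has *degree at most $D$* if $\mathrm{cr}_d\Theta=0$ for $d>D$.

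Suppose that Lemma 2 holds for $|J|$ nodes, with bound $C|T|^D$. Then

$$\Theta_q\triangleq\pi_q\square_J(\cdot)\otimes\mathbb Q\ \text{ has degree at most }D\tag{10}$$

on the free groups of connected systems. Otherwise, some cross-effect with $d>D$ is nonzero on finite systems $T_1,\ldots,T_d$. A wedge of $r$ copies of each has size $O(r)$ and gives dimension at least $r^d$, a contradiction.

*Proof of Lemma 2:* We use induction on $K$. The cases $K\le2$ follow from (8). Call a graded vector space *small* if its dimension in each fixed degree is polynomially bounded in $|T|$. For $J\subseteq[K]$, define the $K$-simplicial group

$$G^J\triangleq\square_JF[\square_{[K]\setminus J}T].$$

It is connected because $T$ is connected.

*Step 1: $H_*(\mathrm BG^J)$ is small for $J\ne[K]$.*

View $T_\bullet=\square_{[K]\setminus J}T$ as a simplicial system with node set $J$, so that $|T_p|\le|T|^{(p+1)^K}$. Form $V_\bullet$, $\Gamma_\bullet$ and $N^+_\bullet$ as above. There is an exact sequence

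$$1\to\square_JN^+_\bullet\to G^J\to\Gamma_\bullet\to1.$$

The simplicial set $V_\bullet$ is connected. By (F2) and (F3), the homology and rational homotopy of $\Gamma_\bullet$ are small. By (F1) and (F3), it remains to show that the simplicial vector space $\Theta(N^+_\bullet)$ has small homology for each $\Theta=\Theta_q$, $q\ge1$. By induction, (10) applies to $\Theta$.

A simplicial operator acts on (9) factor by factor, but only up to conjugating the image of each factor by an element of $N^+$. We remove these conjugations by a filtration. Let $\Theta^j(X)$ be the image of $\mathrm{cr}_j\Theta(X,\ldots,X)$ under the fold map $X^{*j}\to X$. This gives a natural filtration

$$\Theta=\Theta^1\supseteq\cdots\supseteq\Theta^{D+1}=0.$$

Suppose that $f,f':X=\ast_eX_e\to X'$ differ on each $X_e$ by conjugation with some $h_e\in X'$. We claim that they induce the same map on $\Psi=\Theta^j/\Theta^{j+1}$. Let $\iota:X^{*j}\to X^{*j}*X'$ be the inclusion, and let $\iota'$ instead conjugate every copy of $X_e$ by $h_e$. For $\xi\in\mathrm{cr}_j\Theta(X,\ldots,X)$, the element $\iota'_*\xi-\iota_*\xi$ vanishes when any of the $j+1$ factors is killed. Applying $f$ to the copies of $X$ and folding therefore sends it into $\Theta^{j+1}(X')$. This proves the claim.

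Consequently, the simplicial structure of $\Psi(N^+_\bullet)$ is the factorwise one, with index set $\mathcal E=\Gamma_\bullet\times V_\bullet$. Filter it by the number $d\le D$ of factors in the cross-effect decomposition. For a simplicial subset $Z\subseteq\mathcal E^d$, put

$$\mathcal C(Z)_p=\bigoplus_{((\gamma_1,v_1),\ldots,(\gamma_d,v_d))\in Z_p}\mathrm{cr}_d\Psi(X_{v_1},\ldots,X_{v_d}).$$

The $d$-th graded piece is the space of $S_d$-coinvariants of $\mathcal C(\mathcal E^d)/\mathcal C(\Delta)$, where $\Delta$ consists of the tuples with a repeated entry.

Over $\mathbb Q$, coinvariants form a direct summand. By Mayer–Vietoris, it suffices to treat $\mathcal E^d$ and its partial diagonals, each of which is isomorphic to some $\mathcal E^{d'}$. For these, the coefficients do not depend on the $\gamma_i$, so

$$\mathcal C=\mathbb Q[\Gamma_\bullet]^{\otimes d'}\otimes\mathcal C'.$$

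Here $\dim\mathcal C'_p$ is polynomially bounded for each $p$, by the induction hypothesis. Since $H_*(\Gamma_\bullet)$ is small, the Künneth theorem completes Step 1.

*Step 2: passage to $J=[K]$.*

Evaluating the letters of a word at the array positions in direction $k$ gives a homomorphism $G^J\to G^{J\cup k}$. These maps form a commutative $K$-cube. In a multidegree $\mathbf p$ with $p_k=0$, all maps in direction $k$ are identities.

Apply the reduced bar complex in each multidegree, and take the iterated mapping cone of the cube. If some $p_k=0$, the cone at $\mathbf p$ is acyclic. Otherwise $\sum_kp_k\ge K$, and the reduced bar complex starts in degree one. Hence the total cone has no homology in degrees at most $K$. It follows that

$$\dim H_i(\mathrm BG^{[K]})\le\sum_{J\ne[K]}\sum_{j\le i}\dim H_j(\mathrm BG^J),\qquad1\le i\le K.$$

By Step 1 and (F3), the ranks of $\pi_qG^{[K]}$ are polynomially bounded for $q\le K-1$. The remaining groups vanish by (8). ∎

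### C. Evaluation on Spheres

The next lemma is a consequence of the known structure of polynomial functors on free groups [26]. We include a proof.

**Lemma 3:** Let $\Lambda$ be a functor of finite degree from free groups to rational vector spaces, with $\Lambda(1)=0$, that commutes with directed unions of free factors. Let $Y$ be a pointed simplicial set with $\tilde H_q(Y)=0$ for all $q<2m$ except $q=m$. Then $\pi_q\Lambda(F[Y])=0$ for the same $q$.

*Proof:* We use induction on the degree $d$. Write $\mathfrak a(A)=A^{\mathrm{ab}}\otimes\mathbb Q$.

A functor $\Xi$ that takes free products to direct sums is naturally isomorphic to $\Xi(\mathbb Z)\otimes\mathfrak a$. Indeed, the map $\Xi(\mathbb Z)\to\Xi(A)$ induced by an element of $A$ is additive in that element, as one checks on the two projections of $\mathbb Z*\mathbb Z$. Applying this to each variable of $\mathrm{cr}_d\Lambda$ gives

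$$\Lambda'(A)\triangleq\mathrm{cr}_d\Lambda(A,\ldots,A)_{S_d}\cong\big(\mathrm{cr}_d\Lambda(\mathbb Z,\ldots,\mathbb Z)\otimes\mathfrak a(A)^{\otimes d}\big)_{S_d}.$$

The fold map $\Lambda'\to\Lambda$ is an isomorphism on $d$-th cross-effects, so its kernel and cokernel have degree less than $d$.

The kernel is zero. To see this, send each generator of $A$ to the product of its $d$ copies in $A^{*d}$, project onto the cross-effect, and fold. This operation multiplies $\Lambda'(A)$ by $d!$, and it annihilates every subfunctor of degree less than $d$.

Finally, $\Lambda'(F[Y])$ is a summand of a direct sum of copies of $\tilde{\mathbb Q}[Y]^{\otimes d}$, where $\tilde{\mathbb Q}[Y]$ denotes reduced chains. It has the required vanishing by the Künneth theorem. The cokernel has it by induction. ∎

*Proof of Theorem 3:* Let $Y$ be the simplicial sphere $\Delta^m/\partial\Delta^m$, and put $G=F[\mathcal S_+\wedge Y]$, where the relations act on the $\mathcal S$ coordinate. For $I\subseteq[K]$, let $N_I=\bigcap_{k\in I}N_k\subseteq G$, with $N_\emptyset=G$. Let $W_I\subseteq\mathbb Q^{\mathcal S}$ consist of the vectors whose marginals in $I$ vanish. For disjoint $I,J$, let $\mathcal R(I,J)$ be the homotopy fiber of the abelianization map

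$$\square_JN_I\longrightarrow\square_JW_I\otimes\tilde{\mathbb Q}[Y].\tag{11}$$

Call $\mathcal R(I,J)$ *negligible* if, for each fixed integer $i$, its $\pi_{m+i}\otimes\mathbb Q$ vanishes for all large $m$. By (7), there are fibration sequences

$$\mathcal R(I\cup k,J)\to\mathcal R(I,J)\to\mathcal R(I,J\cup k).\tag{12}$$

We show by induction on $K$ that $\mathcal R([K],\emptyset)$ is negligible for every finite system. For $K=0$, this is (F2). For $K=1$, use (12) and apply (F2) to $\mathcal S$ and $\mathcal S/\!\sim_1$.

Let $K\ge2$. By induction and (12), $\mathcal R(I,J)$ is negligible whenever $I\cup J\ne[K]$. Applying (12) another $K$ times gives, for large $m$,

$$\pi_{m+i}\mathcal R([K],\emptyset)\otimes\mathbb Q\cong\pi_{m+i+K}\mathcal R(\emptyset,[K])\otimes\mathbb Q.\tag{13}$$

For $i\le-2$, the left side is zero, because $Y$ is a point in simplicial degrees below $m$. For $i\ge-1$, it suffices to show that both sides of (11), with $(I,J)=(\emptyset,[K])$, have zero rational homotopy in degrees from $m+K-1$ to $2m-1$. For the target this follows from (8) and the Künneth theorem.

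For the source, choose one point in each component of $\mathcal S$. Identify the chosen points to obtain a connected pointed system $\mathcal S'$. These choices make (9) compatible with all simplicial operators of $Y$, and give

$$N^+\cong F[\mathcal S'\wedge Y'],\qquad Y'=\Gamma_+\wedge Y,$$

where $\Gamma=G/N^+$ is the free group on a wedge of $m$-spheres. Since $\Gamma$ is $(m-1)$-connected, $Y'$ satisfies the hypothesis of Lemma 3.

For a free group $A$, let $A_{\mathcal S'}$ be the free product of copies of $A$ indexed by $\mathcal S'\setminus\{*\}$. Its $k$-th normal subgroup is the kernel of $A_{\mathcal S'}\to A_{\mathcal S'/\sim_k}$. This construction is functorial for all homomorphisms of free groups, preserves free products, and sends $F[Y']$ to $F[\mathcal S'\wedge Y']$. By (10), the functor $\Lambda_q(A)=\Theta_q(A_{\mathcal S'})$ has finite degree.

Now apply (F1) to $\square_{[K]}N^+$, taking homotopy in the array directions first. By (8), only the rows $1\le q\le K-2$ occur. By Lemma 3, their rational entries $\pi_p\Lambda_q(F[Y'])$ vanish for $p<2m$ unless $p=m$. Thus $\square_{[K]}N^+$ has the required vanishing. So does $\Gamma$ by (F2), and hence so does $\square_{[K]}G$. By (13), the induction is complete.

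In particular, $\pi_{m-1}\mathcal R([K],\emptyset)\otimes\mathbb Q=0$ for large $m$, so

$$\pi_mN_{[K]}\otimes\mathbb Q\longrightarrow W_{[K]}$$

is onto. In simplicial degree $m$, $G$ is the free group on $\mathcal S$, and $N_{[K]}$ consists exactly of the words satisfying (5). The exponent-sum vectors of these words therefore form a subgroup of $\mathbb Z^{\mathcal S}$ that spans $W_{[K]}$. This subgroup contains a positive multiple of every integer hidden vector. ∎

## References

[1] X. Xu and S.-L. Huang, "An information theoretic framework for distributed learning algorithms," in *Proc. IEEE ISIT*, 2021.

[2] S.-L. Huang, A. Makur, G. W. Wornell, and L. Zheng, "On universal features for high-dimensional learning and inference," arXiv:1911.09105, 2019.

[3] X. Xu and S.-L. Huang, "Maximal correlation regression," *IEEE Access*, vol. 8, 2020.

[4] R. Ahlswede and I. Csiszár, "Hypothesis testing with communication constraints," *IEEE Trans. Inf. Theory*, vol. 32, no. 4, 1986.

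[5] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, no. 6, 1987.

[6] T. S. Han and K. Kobayashi, "Exponential-type error probabilities for multiterminal hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[7] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, vol. 38, no. 2, 1992.

[8] T. S. Han and S. Amari, "Statistical inference under multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 44, no. 6, 1998.

[9] W. Zhao and L. Lai, "Distributed testing with zero-rate compression," in *Proc. IEEE ISIT*, 2015.

[10] G. Katz, P. Piantanida, and M. Debbah, "Collaborative distributed hypothesis testing," arXiv:1604.01292, 2016.

[11] S. Sreekumar, C. Hirche, H.-C. Cheng, and M. Berta, "Distributed quantum hypothesis testing under zero-rate communication constraints," arXiv:2410.08937, 2024.

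[12] S. Watanabe, "Neyman–Pearson test for zero-rate multiterminal hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 64, no. 7, 2018; arXiv:1611.08175.

[13] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[14] A. Bene Watts, A. W. Harrow, G. Kanwar, and A. Natarajan, "Algorithms, bounds, and strategies for entangled XOR games," in *Proc. ITCS*, 2019.

[15] A. Bene Watts and J. W. Helton, "3XOR games with perfect commuting operator strategies have perfect tensor product strategies and can be decided in polynomial time," *Commun. Math. Phys.*, vol. 400, 2023.

[16] M. Braverman and D. Minzer, "Parallel repetition for k-player XOR games," arXiv:2610.30455.

[17] Y. Zhao, Y. Wang, and M. Huang, "Exponential decay of the entangled bias of three-player XOR games," arXiv:2612.50019.

[18] I. Csiszár and P. C. Shields, *Information Theory and Statistics: A Tutorial*. Now Publishers, 2004.

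[19] U. Haagerup, "Injectivity and decomposition of completely bounded maps," in *Lecture Notes in Mathematics*, vol. 1132. Springer, 1985.

[20] J.-L. Loday, "Spaces with finitely many non-trivial homotopy groups," *J. Pure Appl. Algebra*, vol. 24, 1982.

[21] G. Ellis and R. Mikhailov, "A colimit of classifying spaces," *Adv. Math.*, vol. 223, 2010.

[22] A. Dold and D. Puppe, "Homologie nicht-additiver Funktoren. Anwendungen," *Ann. Inst. Fourier*, vol. 11, 1961.

[23] P. G. Goerss and J. F. Jardine, *Simplicial Homotopy Theory*. Birkhäuser, 1999.

[24] D. G. Quillen, "Spectral sequences of a double semi-simplicial group," *Topology*, vol. 5, 1966.

[25] Y. Félix, S. Halperin, and J.-C. Thomas, *Rational Homotopy Theory*. Springer, 2001.

[26] A. Djament and C. Vespa, "Sur l'homologie des groupes d'automorphismes des groupes libres à coefficients polynomiaux," *Comment. Math. Helv.*, vol. 90, 2015.
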